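# Gradient Descent Cannot Reach Nesterov's Rate via Line Search, Even with a Perfect Low-Fidelity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-fidelity line search uses a cheap low-fidelity (LF) model to choose step sizes for an expensive high-fidelity (HF) objective. We ask how much any such scheme can gain, and grant it a perfect LF model. We prove that there is an absolute constant $\theta>1/2$ such that gradient descent needs $\Omega(\kappa^\theta\log(1/\epsilon))$ iterations on some function with condition number $\kappa$, for **every** sequence of nonnegative step sizes. For smooth convex functions, the worst-case error after $K$ steps is $\Omega(K^{-1/\theta})$. Hence no line search, adaptive rule or randomized schedule can match momentum. Earlier separations of this kind require the steps to be fixed before the function is chosen. We also show that a perfect LF model has the same worst-case value as a random schedule drawn in advance. Finally, for stochastic subspace descent with $\ell\lesssim D/\log^4\kappa$ directions in $\mathbb R^D$, we determine the best possible HF cost up to logarithms in $\kappa$: it is $D\min\{\ell,\kappa\}\log(1/\epsilon)$.

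## 1 Introduction

We consider the problem
$$
x^*\in\arg\min_{x\in\mathbb R^D}f(x),\tag{1.1}
$$
where $f$ is convex with an $L$-Lipschitz gradient, and the iteration
$$
x_{k+1}=x_k-\alpha_kv_k,\qquad \alpha_k\ge0.\tag{1.2}
$$
In gradient descent (GD), $v_k=\nabla f(x_k)$. In stochastic subspace descent (SSD), $v_k$ is a rescaled projection of the gradient onto a random $\ell$-dimensional subspace.

Cheng, Doostan and Becker (2025) choose $\alpha_k$ with the help of an LF model $f^{\rm LF}$, assuming that $f-\rho f^{\rm LF}$ is $W$-Lipschitz. Their method beats Nesterov's accelerated method in several experiments, but their iteration bound is that of plain GD. They attribute the looseness of their analysis in part to the difficulty of describing the quality of the LF model.

We remove that difficulty by taking $f^{\rm LF}=f$, so that $W=0$. The steps may then be planned with complete knowledge of the objective. *Can step sizes chosen in this way replace momentum?*

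For GD on quadratics they can, by Chebyshev steps. We show that for general convex functions they cannot. The difficulty is that one function must defeat all step sequences at once.

Our construction is a convex function whose gradient makes a small, nearly constant angle with $x-x^*$ along GD trajectories. It acts like a Hessian with the complex eigenvalue $1+i\delta$, which no real step can annihilate. Placing a copy at every curvature scale costs the algorithm a constant factor per scale, and this changes the exponent.

### 1.1 Related Work

**Line Search.** Worst-case bounds are known for individual rules. For example, exact line search needs order $\kappa\log(1/\epsilon)$ iterations (de Klerk et al., 2017). Such results leave open whether a better rule exists.

**Acceleration by Step Sizes.** Young (1953) obtained the rate $\sqrt\kappa$ on quadratics. For general smooth strongly convex functions, the silver schedule attains $\kappa^{\log_{1+\sqrt2}2}\approx\kappa^{0.786}$ (Altschuler and Parrilo, 2025). Random steps attain $\sqrt\kappa$ on separable functions (Altschuler and Parrilo, 2024).

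**Lower Bounds.** The classical bounds of Nemirovski and Yudin (1983) are attained by momentum (Nesterov, 1983), so they cannot separate it from GD. The closest earlier result is due to Ma and Chen (2026), who prove that predetermined schedules cannot attain the rate $K^{-2}$. Later work sharpened the bound for fixed schedules; see the review in arXiv:2612.49304, Section 2. Those exponents are stronger than ours, but the hard function depends on the schedule. To our knowledge, no separation was known for arbitrary adaptive steps.

**Random Subspace Methods.** SSD is due to Kozak et al. (2021), and Omiya et al. (2026) accelerate it with momentum. The $1/D$ limit on progress along an isotropic random direction, which reappears in Section 3, is known from direct search (Jägersküpper, 2008).

**Tools.** We use smooth convex interpolation (Taylor et al., 2017; Azagra and Mudarra, 2017). Averaging logarithmic contraction factors over a spectrum comes from potential theory (Driscoll et al., 1998; Altschuler and Parrilo, 2024). Opening fresh coordinates as the algorithm advances is the idea behind zero-chain constructions (Carmon et al., 2020).

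### 1.2 Contributions

1. We prove a polynomial separation between momentum and GD with arbitrary nonnegative steps (Theorem 2.2 and Corollary 2.3).
2. We show that complete knowledge of $f$ and randomization give the same worst-case guarantee for GD (Proposition 2.9).
3. We give nearly matching bounds for SSD with a perfect LF model (Theorem 3.1).

Section 2 treats GD and Section 3 treats SSD. Appendix A contains the main construction, and Appendix B proves the SSD lower bound.

## 2 Line Search on a Perfect Surrogate

Norms are Euclidean, $\hat x=x/\|x\|$, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. As in the analysis of Cheng et al. (2025), finite differences are treated as exact derivatives.

### 2.1 Algorithms

In this section $v_k=\nabla f(x_k)$. The steps $\alpha_k\ge0$ may come from any procedure, including one that knows $f$ and optimizes all steps jointly. They need not be bounded or decrease $f$. This covers exact, Armijo and Wolfe line searches, Polyak and Barzilai–Borwein steps, and bi-fidelity backtracking with any LF model.

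### 2.2 Lower Bound Results

**Assumption 2.1.** The function $f$ is $L$-smooth and $(L/\kappa)$-strongly convex, with $\kappa\ge2$.

**Theorem 2.2.** *There are absolute constants $\theta>1/2$, $\kappa_0$ and $C$ with the following property. For all $L>0$, $\kappa\ge\kappa_0$ and $K\ge1$, there are a dimension $D$, a function $f$ satisfying Assumption 2.1, and a point $x_0\ne x^*$ such that, for all $\alpha_0,\dots,\alpha_{K-1}\ge0$,*
$$
\min_{k\le K}\|x_k-x^*\|^2\ge\tfrac12\exp\left(-CK/\kappa^\theta\right)\|x_0-x^*\|^2.
$$

Taking $\kappa=\kappa_0K^{1/\theta}$ and using strong convexity gives the convex case.

**Corollary 2.3.** *For every $K\ge1$ there are an $L$-smooth convex function and a point $x_0\neq x^*$ such that, for all nonnegative steps and all $k\le K$,*
$$
f(x_k)-f(x^*)\ge\frac{cL\|x_0-x^*\|^2}{K^{1/\theta}},
\qquad
\|\nabla f(x_k)\|\ge\frac{cL\|x_0-x^*\|}{K^{1/\theta}}.
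$$

**Remark 2.4.** With $D$ HF evaluations per gradient, every bi-fidelity line search for GD needs $\Omega(D\kappa^\theta\log(1/\epsilon))$ evaluations in the worst case. Nesterov's method needs $O(D\sqrt\kappa\log(\kappa/\epsilon))$ and uses no LF model.

**Remark 2.5.** The proof gives a very small value of $\theta-1/2$ and a very large dimension, and we have optimized neither. The theorem concerns the iterates themselves. It does not cover negative steps or extrapolation from several iterates.

### 2.3 Proof of Theorem 2.2

Fix $L$, $\kappa$ and $K$. An *instance* is a function satisfying Assumption 2.1 in any finite dimension, with minimizer $0$, together with a unit starting point. Its *error function* is $\mathcal E(\alpha)=\|x_K\|^2$, for $\alpha\in[0,\infty)^K$. We need three lemmas.

**Lemma 2.6.** *Every finite convex combination of error functions is an error function. Moreover, some error function $\mathcal E_Q$ tends to infinity as $\max_k\alpha_k\to\infty$.*

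*Proof.* Given instances $(f_i,x_{0,i})$ and positive weights $w_i$ summing to one, take
$$
f(y_1,y_2,\dots)=\sum_iw_if_i(y_i/\sqrt{w_i}),\qquad x_0=(\sqrt{w_i}\,x_{0,i})_i.
$$
This is an instance, and GD runs separately on its blocks. Its error function is $\sum_iw_i\mathcal E_i$.

For the second claim, take a diagonal quadratic with $K+1$ distinct eigenvalues and equal starting coordinates. Then $\mathcal E_Q^{1/2}$ is a norm of the polynomial $\prod_k(1-\alpha_k\lambda)$, whose linear coefficient is $-\sum_k\alpha_k$. ∎

For $t\ge0$, define
$$
R(t)=\sqrt{(1-t)^2+\delta^2t^2},\qquad
\Psi(t)=\ln R(t)-\frac{C_0\delta^2t}{R(t)}-\left(2-\frac{2|1-t|}{\delta}\right)_+.\tag{2.1}
$$
The factor $R(t)=|1-t(1+i\delta)|$ is the effect of a step $t$ on the eigenvalue $1+i\delta$. The other two terms are the price of imitating that eigenvalue with convex functions.

**Lemma 2.7.** *There are positive absolute constants $C_0,\delta_0,\mu_0,L_0$ such that the following holds for all $0<\delta\le\delta_0$, $K\geq1$ and $T>0$. There is a finite family of $L_0$-smooth, $\mu_0$-strongly convex functions on a common Euclidean space, all minimized at $0$, and a unit vector $z_0$, such that GD from $z_0$ with any fixed steps $t_0,\dots,t_{K-1}\in[0,T]$ satisfies*
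$$
\mathbb E_F\|z_K\|^2\ge\exp\Big(2\sum_k\Psi(t_k)\Big).
$$
*Here $F$ is drawn uniformly from the family.*

The proof is in Appendix A. The next lemma distributes these functions over curvature scales.

**Lemma 2.8.** *There are absolute constants $\delta\le\delta_0$ and $\theta\in(1/2,1)$ such that, for every $\lambda_0\in(0,1]$, some random variable $\lambda\in[\lambda_0,1]$ satisfies*
$$
\mathbb E\,\Psi(\alpha\lambda)\ge-C\lambda_0^\theta\qquad\text{for all }\alpha\ge0.
$$

*Proof.* For $\zeta\in\mathbb C\setminus(-\infty,0]$,
$$
\int_0^\infty\ln(1+t\zeta)\,t^{-3/2}\,dt=2\pi\sqrt\zeta.
$$
This follows by integration by parts for $\zeta>0$ and then by analytic continuation. At $\zeta=-1+i\delta$, the real part is $\pi\delta+O(\delta^3)$.

Against $t^{-3/2}dt$, the two subtracted terms in (2.1) integrate to $O(\delta^2\ln(1/\delta))$ and $2\delta+O(\delta^2)$. Hence
$$
\int_0^\infty\Psi(t)\,t^{-3/2}\,dt=(\pi-2)\delta+O(\delta^2\ln(1/\delta)).
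$$
Fix a small $\delta$ for which this is positive. We have $\Psi(t)=O(t)$ near zero and $|\Psi(t)-\ln(1+t)|\le C_1$ everywhere. By dominated convergence, $\int_0^\infty\Psi(t)t^{-1-\theta}dt>0$ for some $\theta\in(1/2,1)$.

The function $\Psi$ is nonpositive on $[0,3/2]$. It is increasing on $[3/2,\infty)$, where $R(t)$ and $R(t)/t$ increase. It therefore changes sign once, and
$$
\int_s^\infty\Psi(t)\,t^{-1-\theta}\,dt\ge0\qquad\text{for all }s\ge0.\tag{2.2}
$$

Let $\Lambda$ have density $\theta\lambda_0^\theta s^{-1-\theta}$ on $[\lambda_0,\infty)$, and put $\lambda=\min\{\Lambda,1\}$. By (2.2), $\mathbb E\Psi(\alpha\Lambda)\ge0$. When $\Lambda>1$, we have $\Psi(\alpha\Lambda)-\Psi(\alpha)\le\ln\Lambda+2C_1$. Thus
$$
\mathbb E\Psi(\alpha\lambda)\ge-\mathbb E\big[(\ln\Lambda+2C_1)\mathbf 1_{\Lambda>1}\big]=-(1/\theta+2C_1)\lambda_0^\theta.\qquad∎
$$

*Proof of Theorem 2.2.* By scaling, assume $L=L_0$. Let $\kappa_0=\max\{2,L_0/\mu_0\}$ and $\lambda_0=L_0/(\mu_0\kappa)$. Choose $T$ so that $\mathcal E_Q\ge1$ outside $[0,T]^K$.

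Since $\Psi$ is uniformly continuous on $[0,T]$, we may round the variable $\lambda$ of Lemma 2.8 to a finite subset of $[\lambda_0,1]$. Its conclusion remains valid for $\alpha\le T$, with a larger $C$.

For each value of $\lambda$ and each $F$ from Lemma 2.7, the pair $(\lambda F,z_0)$ is an instance. A step $\alpha$ on $\lambda F$ is a step $\alpha\lambda$ on $F$. Let $\mathcal E$ be the average of their error functions. For $\alpha\in[0,T]^K$, Jensen's inequality gives
$$
\mathcal E(\alpha)\ge\mathbb E_\lambda\exp\Big(2\sum_k\Psi(\alpha_k\lambda)\Big)\ge\exp(-CK\lambda_0^\theta).
$$
By Lemma 2.6, $(\mathcal E+\mathcal E_Q)/2$ is the error function of a single instance. It satisfies the claimed bound at $x_K$ for all nonnegative steps. Setting the last steps to zero covers the earlier iterates. ∎

### 2.4 Perfect Surrogates and Random Schedules

Lemma 2.6 also identifies the exact worst-case value of knowing $f$.

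**Proposition 2.9.** *Let $\mathcal E$ range over error functions, and let $\pi$ range over probability measures on $[0,\infty)^K$. Then*
$$
\sup_{\mathcal E}\inf_\alpha\mathcal E(\alpha)=\inf_\pi\sup_{\mathcal E}\mathbb E_{\alpha\sim\pi}\mathcal E(\alpha).
$$

*Proof.* Call the left side $V$. Clearly $V\le1$, and $V$ is at most the right side.

Fix $\epsilon\in(0,1)$, and choose $T$ so that $\mathcal E_Q>1/\epsilon$ outside $[0,T]^K$. For any $\mathcal E$, the error function $(1-\epsilon)\mathcal E+\epsilon\mathcal E_Q$ has minimum at most $V$, attained in $[0,T]^K$. So $\min_{[0,T]^K}\mathcal E\le V/(1-\epsilon)$.

The error functions form a convex set of continuous functions, and the probability measures on $[0,T]^K$ form a weakly compact convex set. The minimax theorem (Fan, 1953) gives one $\pi$ with $\mathbb E_\pi\mathcal E\le V/(1-\epsilon)$ for all $\mathcal E$. Let $\epsilon\to0$. ∎

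## 3 Line Search with Stochastic Subspace Descent

Now let $v_k$ be $D/\ell$ times the projection of $\nabla f(x_k)$ onto a fresh Haar-distributed subspace of dimension $\ell$. The step $\alpha_k$ may depend on $f$ and on all subspaces drawn so far, including the current one.

**Theorem 3.1.** *Let $J=\lfloor\log_2\kappa\rfloor+1$.*

*(a) Suppose $\ell\le D/2$ and $f$ satisfies Assumption 2.1. Choosing $\alpha_k\ge0$ to minimize $\|x_{k+1}-x^*\|$ gives*
$$
\mathbb E\|x_K-x^*\|^2\le\Big(1-\max\Big\{\frac{\ell}{D\kappa},\frac1{4D}\Big\}\Big)^K\|x_0-x^*\|^2.
$$

*(b) Suppose $D\ge C\ell J^4$. There are a quadratic satisfying Assumption 2.1 and a point $x_0\neq x^*$ such that every step size rule satisfies, for all $K$,*
$$
\mathbb E\|x_K-x^*\|^2\ge\exp\Big(-CK\Big(\frac{J^3\ell}{D\kappa}+\frac JD\Big)\Big)\|x_0-x^*\|^2.
$$

Both proofs use a consequence of rotational invariance. With $g=\nabla f(x_k)\neq0$,
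$$
\hat v_k=\sqrt B\,\hat g+\sqrt{1-B}\,\xi,\tag{3.1}
$$
where $B\sim\mathrm{Beta}(\ell/2,(D-\ell)/2)$ and $\xi$ is an independent uniform unit vector in $g^\perp$.

*Proof of (a).* Let $y=x_k-x^*$. The chosen step does at least as well as the fixed step $\ell/(DL)$, whose expected squared distance is
$$
\|y\|^2-\frac\ell D\Big(\frac{2\langle g,y\rangle}L-\frac{\|g\|^2}{L^2}\Big)\le\Big(1-\frac\ell{D\kappa}\Big)\|y\|^2.
$$
Here we used $\|g\|^2\le L\langle g,y\rangle$ and strong convexity.

The chosen step also reduces $\|y\|^2$ by exactly $\langle\hat v_k,y\rangle_+^2$. Since $\langle g,y\rangle\ge0$ and $\xi$ is symmetric,
$$
\mathbb E\langle\hat v_k,y\rangle_+^2\ge\tfrac12\mathbb E\langle\hat v_k,y\rangle^2
\ge\tfrac12\min\Big\{\frac\ell D,\frac{1-\ell/D}{D-1}\Big\}\|y\|^2\ge\frac{\|y\|^2}{4D}.\qquad∎
$$

Part (b) is proved in Appendix B.

**Remark 3.2.** An iteration costs order $\ell$ HF evaluations. In the range of part (b), the optimal cost is therefore $D\min\{\ell,\kappa\}\log(1/\epsilon)$, up to a factor $O(J^3)$. For $\ell\ge\kappa$, no LF model improves the worst case of the fixed step by more than logarithms. For smaller $\ell$, a perfect model gains a factor of order $\kappa/\ell$. Part (a) uses the minimizer of that model, so its role is to show that the limit is sharp.

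## 4 Conclusion

No choice of nonnegative step sizes gives GD the worst-case rate of momentum, however accurate the model used to choose them. For SSD with small subspaces, the largest possible gain over the fixed-step guarantee is $\max\{1,\kappa/\ell\}$, up to logarithms.

The best exponent for GD lies between $\theta$ and the silver exponent $0.786\ldots$, and we have not determined it. By Proposition 2.9, finding it is a problem about random schedules alone. The SSD range $D/\log^4\kappa\lesssim\ell<D$ also remains open.

## A Proof of Lemma 2.7

We prescribe values and gradients on the points GD can reach, and then extend them to a convex function. The gradient at $x$ will be approximately $x$ plus a perpendicular vector of length $\delta\|x\|$.

The perpendicular direction changes with $\|x\|$, so it stays fresh while the norm decreases. When a step overshoots the origin, we move to a new block of coordinates. Steps that nearly hit the origin are assigned to one of these two cases by random thresholds.

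Below, $C$ is independent of the parameters $A,w,\delta$. We first fix a large absolute constant $A$, determined in Section A.5. We then take $w$ sufficiently small in terms of $A$, and $\delta\le\delta_0:=w^2$. Put $\omega=11\delta w$.

### A.1 Construction

Work in the orthogonal sum of blocks $p=0,1,2,\dots$, each a copy of $\ell^2(\mathbb Z)$. Fix a smooth function $\chi\ge0$, vanishing outside $(-1,1)$, with $\sum_j\chi(s-j)^2=1$. Let $e_p(u)$ be the vector in block $p$ with entries $\chi(u/w-j)$. It is a nonnegative unit vector, and
$$
\|e_p'\|\le C/w,\qquad\|e_p''\|\le C/w^2,\qquad
\langle e_p(u),e_p(v)\rangle=0\ \text{ if }|u-v|\ge2w.
$$
Let $\Pi_{p,u}$ project onto the coordinates of block $p$ with $jw\le u+4w$. Its range contains $e_p(v)$ and its derivatives for all $v\le u+3w$.

For $x\ne0$, write $r=\|x\|$ and $u=\ln r$, and define
$$
P_p(x)=\delta r\langle e_p(u),x\rangle,\qquad F_p(x)=\tfrac12r^2+P_p(x).
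$$
Then
$$
\nabla F_p(x)=ax+\delta r\,e_p(u),\qquad a=1+\delta\langle e_p(u)+e_p'(u),\hat x\rangle.
$$
A step of size $t$ on $F_p$ leads to
$$
x^+=mx-t\delta r\,e_p(u),\qquad m=1-ta.\tag{A.1}
$$

Choose independent uniform thresholds $\tau_{p,i}\in\{0.97,0.99\}$ for $p\ge1$ and $i\in\mathbb Z$. Set
$$
M_p(x)=\sup_{v\in\mathbb R}\big(-\langle e_p(v),\hat x\rangle-\tau_{p,\lfloor v\rfloor}\big).
$$
This is a $1$-Lipschitz function of $\hat x$.

A *run* starts in phase $1$ at a fixed unit vector $z_0$ in block $0$. In phase $p$ it takes the step (A.1), with three possible outcomes:

1. If $|M_p(x^+)|<0.01$, the run is *discarded*.
2. If $M_p(x^+)\le-0.01$ and $m>0$, then $x^+$ stays in phase $p$. The step is called *inner*.
3. Otherwise $x^+$ opens phase $p+1$.

A step with $m\le0$ is a *flip*. For fixed thresholds, a point is *reachable* if it ends an undiscarded run of at most $K$ steps from $[0,T]$.

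**Lemma A.1.** *Let $x$ be reachable in phase $p$. Consider a step from $x$, and put $r^+=\|x^+\|$.*

*(a) The blocks of $x$ above $p$ vanish, block $p$ is entrywise nonpositive, and $M_p(x)\le-0.01$. Also*
$$
\|\Pi_{p,u}\hat x\|\le\omega,\qquad|a-1|\le C\delta^2.
$$
*An inner step has $r^+\le e^{-t/2}r$.*

*(b) We have $|r^+/r-R(t)|\le C\delta^2t$. In particular, $x^+\ne0$.*

*(c) With $\nu=mr/r^+$ and $\eta=t\delta r/r^+$,*
$$
\hat x^+=\nu\hat x-\eta\,e_p(u),\qquad|\nu|\le1,\qquad\nu^2+\eta^2\ge\frac1{1+\omega}.\tag{A.2}
$$
*Every flip has $\eta\ge0.9\delta$.*

*Proof.* (a) Use induction along the run. Block $p$ is zero when its phase opens, and the first three claims follow from (A.1) and the rules.

The bound on $\Pi_{p,u}\hat x$ implies $|a-1|\le\delta(1+C/w)\omega\le C\delta^2$. An inner step then has $0<m\le1$ and $r^+/r\le m+t\delta\le e^{-t/2}$.

It remains to bound $\Pi_{p,u}x$. Only earlier steps of this phase taken at log-radius $u_i<u+5w$ contribute to it. By the decrease in radius, their sizes sum to at most $10w$. Each contributes at most $t_i\delta e^{5w}r$, so the total is at most $11\delta wr$.

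(b) Since $|\langle e_p(u),\hat x\rangle|\le\omega$, some unit vector $e^\perp\perp x$ is within $2\omega$ of $e_p(u)$. Thus $x^+/r$ is within $C\delta^2t$ of $(1-t)\hat x-t\delta e^\perp$, whose norm is $R(t)\ge\delta t$.

(c) Taking norms gives $1=\nu^2+\eta^2-2\nu\eta\langle\hat x,e_p(u)\rangle$, where the inner product lies in $[-\omega,0]$. This proves the last inequality in (A.2), and it proves $\nu\le1$ when $m>0$.

For a flip, $|m|\le ta$, so $\eta\ge\delta|\nu|/a\ge2\omega|\nu|$. The same identity then gives $|\nu|\le1$. Combining $\eta\ge\delta|\nu|/a$ with (A.2) gives $\eta\ge0.9\delta$. ∎

By (b), the log-radius changes by a bounded amount in each step. Hence only finitely many coordinates and thresholds are involved, and we restrict to those.

### A.2 Survival of a Run

Call a step *critical* if $\eta>0.95$. By Lemma A.1(b), a critical step has $|1-t|\le\delta/2$.

**Lemma A.2.** *Fix the steps, and let $n$ be the number of them with $|1-t_k|\le\delta/2$. The run is undiscarded with probability at least $4^{-n}$. Moreover, every step that opens a phase has $\eta\ge0.9\delta$.*

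*Proof.* Consider the supremum defining $M_p(x^+)$. If $|v-u|\ge2w$, then
$$
-\langle e_p(v),\hat x^+\rangle=-\nu\langle e_p(v),\hat x\rangle\le-\langle e_p(v),\hat x\rangle.
$$
These $v$ contribute at most $-0.01$. For the others, put
$$
h=\sup_{|v-u|<2w}-\langle e_p(v),\hat x^+\rangle\le\eta+\omega.
$$
A noncritical step therefore has $M_p(x^+)\le-0.01$, and its outcome depends only on the sign of $m$. So a step that opens a phase is critical or a flip, which proves the second claim.

The outcome of a critical step depends on the at most two thresholds whose unit intervals meet $(u-2w,u+2w)$. Reveal thresholds only at such steps. A critical inner step has $r^+/r=t\delta/\eta\le2\delta<e^{-3}$, and the radius never increases within a phase. Thus each critical step uses unrevealed thresholds.

One of $0.97$ and $0.99$ is at distance at least $0.01$ from $h$. With conditional probability at least $1/4$, the newly revealed thresholds all take that value, and the run survives the step. ∎

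For the rest of the construction, fix the thresholds.

### A.3 Separation of Phases

**Lemma A.3.** *If $x$ and $y$ are reachable in different phases, then $\|\hat x-\hat y\|\ge\delta/60$ and $\|x-y\|\ge\delta\|y\|/120$.*

*Proof.* For unit vectors $\sigma,\sigma'$ and $s,s'\ge0$, the orthogonality of $\sigma+\sigma'$ and $\sigma-\sigma'$ gives
$$
\|s\sigma+s'\sigma'\|\ge\tfrac12(s+s')\|\sigma+\sigma'\|.\tag{A.3}
$$
So the second claim follows from the first.

Let $\Sigma_p$ be the set of directions of points that open phase $p$, with $\Sigma_1=\{z_0\}$. Every direction in phase $p$ has the form $s\sigma+z$, where $s\in[0,1]$, $\sigma\in\Sigma_p$, and $z\le0$ lies in block $p$.

*Step 1: $\|\sigma+\sigma'\|\ge\delta/2$ for $\sigma,\sigma'\in\Sigma_p$.* This is clear for $p=1$. Otherwise, let the two opening steps be taken at log-radii $u\le u'$. By (A.2) and Lemmas A.1 and A.2,
$$
\langle\sigma+\sigma',e_{p-1}(u)\rangle\le2\omega-0.9\delta\le-\delta/2.
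$$

*Step 2: $\|\sigma^+-\hat y\|\ge\delta/60$ for $\sigma^+\in\Sigma_{p+1}$ and $y$ in phase $p$.* If $M_p(\sigma^+)\ge0.01$, the distance is at least $0.02$.

Otherwise $M_p(\sigma^+)\le-0.01$, and $\sigma^+$ comes from a flip. Write
$$
\sigma^+=\nu(s\sigma+z)-\eta e_p(u),\qquad\hat y=s'\sigma'+z',\qquad\nu\le0.
$$
Taking $v=u$ in $M_p$ gives $\eta\le0.98+\omega$, so $|\nu|\ge0.1$ by (A.2). Since $s^2+\|z\|^2=1$, there are two cases.

- If $s\ge0.7$, Step 1 and (A.3) show that the blocks below $p$ differ by at least $|\nu|s\delta/4\ge\delta/60$.
- If $\|z\|\ge0.7$, consider the coordinates of block $p$ outside the range of $\Pi_{p,u}$. There $\sigma^+=\nu z\ge0$ and $z'\le0$. The distance is at least $0.1(0.7-\omega)$.

*Step 3.* Let $y$ be in phase $p$ and $x$ in phase $q>p$. Write $\hat x=s\sigma+z$ with $\sigma\in\Sigma_q$. Then $\langle\hat x,\hat y\rangle=s\langle\sigma,\hat y\rangle$, so
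$$
\|\hat x-\hat y\|\ge\min\{\|\sigma-\hat y\|,\sqrt2\}.
$$
If $q=p+1$, apply Step 2. If $q>p+1$, block $q-1$ of $\sigma$ has norm at least $0.9\delta-\omega$, while $y$ vanishes there. ∎

### A.4 Returns to an Earlier Radius

Convexity could fail if a run returned to an earlier radius with a positive component along the direction used there. The next lemma shows that such a run has also moved far enough in newer coordinates.

**Lemma A.4.** *Let $x$ be reachable, $p\ge1$, and $|v-\ln\|x\||\le w$. Let $Q$ be the sum of $\Pi_{p,v}$ and the projection onto all blocks above $p$. Put $s=\langle e_p(v),\hat x\rangle/\delta$ and $N=\|Q\hat x\|^2$. Then*
$$
s\le11w\qquad\text{or}\qquad N\ge\delta^2(2s+Aw).
$$

*Proof.* Suppose both fail. Since $N\ge\delta^2s^2$ and $Aw\le1$, we have $s\le3$ and $N\le7\delta^2$.

Take a run $z_0,z_1,\dots$ ending at $x$, and index the quantities of its steps by $i$. Since $s\ne0$, some step of phase $p$ has $|u_i-v|<2w$. Let $k$ be the last one.

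*Step 1: the steps from $k$ on.* Each of them rescales the current vector and adds a vector in the range of $Q$. By (A.2), $1-N\le\prod_{i\ge k}\nu_i^2$. Thus none of these $\nu_i$ is zero, and
$$
\prod_{i\ge k}\nu_i^{-2}\le1+N+C\delta^4.\tag{A.4}
$$
Put $b_i=t_i/m_i$, so that $\eta_i=\delta b_i\nu_i$ and $1/m_i=1+a_ib_i$. Every factor in (A.4) is at least $1$. Dividing the first identity of (A.2) by $\nu_i$ and taking norms gives
$$
\nu_i^{-2}\ge1+\delta^2(b_i^2-22w|b_i|).\tag{A.5}
$$
It follows that $|b_i|\le3$. These steps are therefore noncritical, and each is inner or a flip. A flip has $b_i\le-1/a_i$.

*Step 2: there is a later flip.* By the choice of $k$,
$$
\delta s=\Big(\prod_{i>k}\nu_i\Big)\Big(\nu_k\langle e_p(v),\hat z_k\rangle-\eta_k\langle e_p(v),e_p(u_k)\rangle\Big).
$$
The second factor lies in $[-\eta_k-\omega,\omega]$, and $\delta s>\omega$. So some step $j>k$ is a flip, and $s\le|b_k|+11w$.

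*Step 3: that flip greatly increases the radius.* Consider two stretches of steps: those strictly between $k$ and $j$, and those after $j$. Write their products of $\nu_i^{-2}$ as $1+\delta^2\Gamma_1$ and $1+\delta^2\Gamma_2$, with $\Gamma_1,\Gamma_2\ge0$. Combining (A.4), (A.5) and $N<\delta^2(2s+Aw)$ yields
$$
(|b_k|-1)^2+(b_j^2-1)+\Gamma_1+\Gamma_2\le(A+C)w.
$$
Since $b_j^2-1\ge-C\delta^2$, each of the four terms is at most $A'w$, where $A'=A+C$. In particular,
$$
1/|m_j|=a_j|b_j|-1\le2A'w.\tag{A.6}
$$
A flip in either stretch would make its $\Gamma$ at least $1/2$. So both stretches consist of inner steps.

*Step 4: the stretches cannot undo this increase.* Fix one stretch. Let $S=\sum b_i$ and $\bar\nu=\prod\nu_i$ over its steps; here $b_i\ge0$ and $\bar\nu\ge1/2$. The log-radius decreases by at most $\sum\ln(1+a_ib_i)\le2S$.

By (A.2), $\hat z_{\rm end}=\bar\nu\hat z_{\rm start}+y$, where $y\le0$ lies in the current block. The vector $y$ has at most $2S/w+3$ nonzero entries, and $\|y\|_1\ge\delta S/2$. If $S\ge3w$, Cauchy–Schwarz gives $\|y\|^2\ge\delta^2wS/12$.

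Also $\langle\hat z_{\rm start},y\rangle\ge0$, so
$$
\|y\|^2\le1-\bar\nu^2\le\bar\nu^{-2}-1\le\delta^2A'w.
$$
Hence $S\le12A'$. The two stretches together lower the log-radius by at most $48A'$.

Step $k$ lowers it by at most $\ln|1+a_kb_k|\le\ln5$. With (A.6), we obtain
$$
3w\ge\ln\|x\|-u_k\ge\ln\frac1{2A'w}-48A'-\ln5.
$$
This is false for sufficiently small $w$. ∎

### A.5 Convex Extension

We use the following theorem of Azagra and Mudarra (2017); Taylor et al. (2017) proved it for finite sets.

> Suppose values $H(x)$ and vectors $G(x)$ on a subset of a Hilbert space satisfy
> $$H(x)-H(y)-\langle G(y),x-y\rangle\ge\frac{\|G(x)-G(y)\|^2}{2M}$$
> for all $x,y$ in that subset. Then they are the values and gradients of an $M$-smooth convex function on the whole space.

By Lemma A.3, each reachable point $x$ has a unique phase $p$. Assign it $F(x)=F_p(x)$ and $G(x)=\nabla F_p(x)$. Also set $F(0)=0$ and $G(0)=0$. By Lemma A.1,
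$$
\big|F(x)-\tfrac12\|x\|^2\big|\le\delta\omega\|x\|^2,\qquad\|G(x)-x\|\le2\delta\|x\|.\tag{A.7}
$$
For two such points, put $d=\|x-y\|$, $r=\|y\|$, and $\mathcal B=F(x)-F(y)-\langle G(y),x-y\rangle$. We claim that
$$
\mathcal B\ge\frac{w}{100}d^2,\qquad\|G(x)-G(y)\|\le Cd.\tag{A.8}
$$

*Case 1: $d\ge10\delta r$.* This includes all pairs containing the origin. Here $\|x\|\le r+d\le d/(5\delta)$. By (A.7), $\mathcal B\ge(1/2-1/5-Cw)d^2$ and $\|G(x)-G(y)\|\le2d$.

In the remaining cases $d<10\delta r$. Let $p$ be the phase of $y$, and put $v=\ln r$. Every point of the segment $[x,y]$ has log-radius within $w$ of $v$.

*Case 2: $x$ is also in phase $p$.* Write $P_p(z)=\delta\langle E(z),z\rangle$, where $E(z)=\|z\|e_p(\ln\|z\|)$. On the segment, the first two derivatives of $E$ have norms at most $C/w$ and $C/(w^2r)$. They take values in the range of $\Pi_{p,v-w}$.

By Lemma A.1 at the two endpoints, $\|\Pi_{p,v-w}z\|\le2\omega r$ throughout the segment. Hence
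$$
\|\nabla^2P_p(z)\|\le C\delta/w+C\delta\omega/w^2\le Cw,
$$
which proves (A.8).

*Case 3: $x$ is in another phase.* Lemma A.3 gives $d\ge\delta r/120$, so (A.7) proves the gradient bound.

Take $s$, $Q$ and $N$ as in Lemma A.4. Since $\|Qy\|\le\omega r$, we have $\|Qx\|\le d+\omega r$. Together with $\|x\|=r(1+O(\delta))$, this gives $|s|\le12$ and
$$
d^2\ge r^2N-Cw\delta^2r^2.\tag{A.9}
$$
Using $G(y)=ay+\delta re_p(v)$, Lemma A.1(a) and (A.7), we also get
$$
\mathcal B\ge\tfrac12d^2-\delta^2r^2(s+Cw).\tag{A.10}
$$
If $s\le11w$, then (A.10) and $d\ge\delta r/120$ give $\mathcal B\ge d^2/4$. Otherwise Lemma A.4, (A.9) and (A.10) give
$$
\mathcal B\ge(A/2-C)w\delta^2r^2.
$$
This $C$ does not depend on $A$. Fix $A=2C+2$. Then $\mathcal B\ge w\delta^2r^2\ge wd^2/100$, which completes the proof of (A.8).

Set $\mu_0=w/100$. By (A.8), the data $F(x)-\frac{\mu_0}2\|x\|^2$ and $G(x)-\mu_0x$ satisfy the extension theorem with $M=C/\mu_0$. Extend them and add the quadratic back. The result is a $\mu_0$-strongly convex, $L_0$-smooth function $F$ minimized at $0$, where $L_0=M+\mu_0$. These functions, one for each choice of thresholds, form the family.

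GD on $F$ agrees with the run as long as the run is undiscarded. On that event, Lemma A.1(b) and $R(t)\ge\delta t$ give
$$
\ln\|z_K\|\ge\sum_k\Big(\ln R(t_k)-\frac{C_0\delta^2t_k}{R(t_k)}\Big).
$$
By Lemma A.2, the event has probability at least $4^{-n}\ge e^{-2n}$. The last subtracted term in (2.1) is at least $1$ for each of the $n$ steps counted there. Therefore $\mathbb E_F\|z_K\|^2\ge\exp(2\sum_k\Psi(t_k))$. ∎

## B Proof of Theorem 3.1(b)

Assume $L=1$. Split $\mathbb R^D$ into blocks $j=0,\dots,J-1$, each of dimension at least $\lfloor D/J\rfloor$. Define
$$
f(x)=\tfrac12\sum_j2^{-j}\|x^{(j)}\|^2,\qquad
\pi_j=\frac{2^j}{2^J-1},\qquad
V(x)=\sum_j\pi_j\ln\frac{\|x^{(j)}\|^2}{\pi_j}.
$$
Choose $x_0$ with $\|x_0^{(j)}\|^2=\pi_j$. Then $\|x_0\|=1$, $V(x_0)=0$ and $\pi_0\le2/\kappa$. Jensen's inequality gives $\ln\|x\|^2\ge V(x)$. We bound the expected decrease of $V$ in one step, uniformly over its size.

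**The direction.** Condition on the current point $x$, whose blocks are almost surely nonzero. Put $g=\nabla f(x)$ and $\gamma_j=\|g^{(j)}\|/\|g\|\le1$.

Let $\zeta$ be a standard Gaussian vector independent of $B$, and let $\zeta^\perp$ be its component orthogonal to $g$. By (3.1), we may take the search direction proportional to $\zeta+b\hat g$, where
$$
b=\|\zeta^\perp\|\sqrt{B/(1-B)}-\langle\zeta,\hat g\rangle.
$$
The ratio $B/(1-B)$ is a quotient of independent chi-square variables with $\ell$ and $D-\ell$ degrees of freedom. In particular, $\mathbb Eb^8\le C\ell^4$.

Let $Z_j$ be the coordinate of $\zeta^{(j)}$ along $x^{(j)}$, and let $q_j$ be the norm of its remaining part. For $x^+=x-s(\zeta+b\hat g)$, the fact that $g^{(j)}$ is parallel to $x^{(j)}$ gives
$$
\frac{\|x^{+(j)}\|^2}{\|x^{(j)}\|^2}\ge(1-c_jy_j)^2+y_j^2,\qquad
c_j=\frac{|Z_j|+|b|\gamma_j}{q_j},\quad y_j=\frac{|s|q_j}{\|x^{(j)}\|}.\tag{B.1}
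$$

**The exceptional event.** Put $q^2=D/(4J)$. Let $\mathcal G$ be the event that $|b|\le q/(24J)$, and that $q_j\ge q$ and $|Z_j|\le q/20$ for all $j$. Since $D\ge C\ell J^4$, Gaussian and chi-square tail bounds give
$$
\mathbb P(\mathcal G^c)\le CJe^{-cD/J^3}\le C/D^2.
$$
The right side of the inequality in (B.1) is always at least $1/(1+c_j^2)$, so $V$ decreases by at most $\sum_j\pi_jc_j^2$. We have $\mathbb Ec_j^4\le C$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C/D$ to the expected decrease.

**The main event.** On $\mathcal G$ we have $c_j\le1/10$. With $\bar y_j=\min\{y_j,1\}$,
$$
\ln\big((1-c_jy_j)^2+y_j^2\big)\ge\frac{\bar y_j^2}2-3c_j\bar y_j
\ge\frac{\bar y_j^2}4-\frac{9Z_j^2}{q^2}-\frac{3|b|\gamma_j\bar y_j}{q_j}.
$$
Put $\tau=\min\{|s|q/\|g\|,\,2^{J-1}\}$ and $m_j=\min\{2^{-j}\tau,1\}$. Since $\|x^{(j)}\|=2^j\gamma_j\|g\|$, we have $\bar y_j\ge m_j$ and $\gamma_j\bar y_j/q_j\le m_j/q$. Moreover,
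$$
\sum_j\pi_jm_j\le J\pi_0\tau,\qquad\sum_j\pi_jm_j^2\ge\pi_0\min\{\tau^2,\tau/2\}.
$$
For the second inequality, keep only $j=0$ if $\tau\le1$, and only $j=\lfloor\log_2\tau\rfloor$ otherwise.

Let $h=3J|b|/q$, which is at most $1/8$ on $\mathcal G$. Then $\frac14\min\{\tau^2,\tau/2\}-h\tau\ge-h^2$. So, for every $s$,
$$
V(x^+)-V(x)\ge-\frac9{q^2}\Big(\sum_j\pi_jZ_j^2+\pi_0J^2b^2\Big).
$$
Taking expectations and adding the exceptional event bounds the expected decrease by $C\big(J/D+J^3\ell/(D\kappa)\big)$. Summing over the $K$ steps and using $\mathbb E\|x_K\|^2\ge\exp(\mathbb EV(x_K))$ completes the proof. ∎
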